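# Universal Weights for the Implicit Lagrangian Direction: A Classification for Symmetric Cones of Large Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Derivative-free methods for the symmetric cone complementarity problem (SCCP) move along $-\theta\nabla_x\psi_\alpha-(1-\theta)\nabla_y\psi_\alpha$, where $\psi_\alpha$ is the implicit Lagrangian. Their linear convergence theory requires $\theta$ to lie below a threshold that depends on the problem. We ask which weights $\theta\in(0,1)$ work, with small steps, for every strongly monotone Lipschitz SCCP. Put $\rho=\theta/(1-\theta)$. We prove global R-linear convergence on orthants if $\rho\le\alpha$, and on all symmetric cones if $0\le(\alpha-\rho)(\rho-\alpha^{-1})\le4(\alpha-\alpha^{-1})^{-2}$. For these weights a new merit function gives a nonmonotone line search that needs no problem constants. The two conditions are exact for orthants and for nonpolyhedral cones, respectively, once the rank exceeds a bound depending on $\alpha$ and $\theta$. For any other weight and every sufficiently small constant stepsize, the iteration cycles on some strongly monotone linear SCCP, whose modulus and Lipschitz constant can be chosen independently of the stepsize. The second set of weights is disconnected precisely when $\alpha>1+\sqrt2$.

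**Key words:** Symmetric cone complementarity problem, implicit Lagrangian, derivative-free methods, linear convergence, periodic orbit, trace inequality.

## 1 Introduction

Let $\mathbb V$ be a Euclidean Jordan algebra with symmetric cone $\mathcal K$. For a mapping $F:\mathbb V\to\mathbb V$, the symmetric cone complementarity problem (SCCP) asks for a point $\zeta$ with

$$\zeta\in\mathcal K,\qquad F(\zeta)\in\mathcal K,\qquad\langle\zeta,F(\zeta)\rangle=0.\tag{1}$$

Fix $\alpha>1$ and let $(\cdot)_+$ be the projection onto $\mathcal K$. The implicit Lagrangian of Mangasarian and Solodov [11], extended to symmetric cones by Kong, Tunçel and Xiu [9], is the nonnegative function

$$\psi_\alpha(x,y):=\langle x,y\rangle+\frac1{2\alpha}\Big\{\|(x-\alpha y)_+\|^2-\|x\|^2+\|(y-\alpha x)_+\|^2-\|y\|^2\Big\}.$$

Each weight $\theta\in(0,1)$ gives an iteration that uses no derivatives of $F$:

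$$\zeta^{k+1}=\zeta^k+t_kd_\theta(\zeta^k),\qquad d_\theta(\zeta):=-\theta\nabla_x\psi_\alpha(\zeta,F(\zeta))-(1-\theta)\nabla_y\psi_\alpha(\zeta,F(\zeta)).\tag{2}$$

Directions of this form were studied by Yamashita, Taji and Fukushima [16] for the D-gap function, and by Mangasarian and Solodov [12] on the orthant. Both papers take the weight sufficiently small. Pan and Chen [13] considered all weights on symmetric cones. For a smooth mapping that is strongly monotone with modulus $\mu$, they proved R-linear convergence when

$$\theta\le\frac{2\mu}{2\mu+1+(L+1)^2},$$

where $L$ bounds the Jacobian. This range shrinks to zero as the conditioning deteriorates. Later, Bigi and Passacantando [1] avoided such thresholds by working with a family of D-gap functions, and Li, Meng and Yang [10] obtained linear convergence of a D-gap descent method for nonsmooth mappings. These works do not determine which fixed weights in (2) are safe. Meanwhile, the experiments in [13] with $\alpha=15$, on second-order cone problems with symmetric matrices, succeeded for eleven weights between $0.05$ and $0.95$. This raises the question of whether a threshold is needed at all.

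Let $\mathcal F(\mu,L)$ be the class of mappings $\mathbb V\to\mathbb V$ that are strongly monotone with modulus $\mu$ and Lipschitz with constant $L$. We call $\theta$ *universal* for $\mathcal K$ if, whenever $0<\mu\le L$, there is $\bar t>0$ such that (2) converges to the solution for every constant stepsize in $(0,\bar t\,]$, every $F\in\mathcal F(\mu,L)$ and every starting point. With $\kappa:=\alpha-\alpha^{-1}$ and $\rho:=\theta/(1-\theta)$, define

$$\Theta_\alpha(\mathcal K):=\begin{cases}\{\theta\in(0,1):\ \rho\le\alpha\}&\text{if }\mathcal K\text{ is polyhedral},\\[2pt]\{\theta\in(0,1):\ 0\le(\alpha-\rho)(\rho-\alpha^{-1})\le4/\kappa^2\}&\text{otherwise}.\end{cases}\tag{3}$$

We show that every weight in $\Theta_\alpha(\mathcal K)$ is universal, with an R-linear rate and without differentiability of $F$ (Theorem 4.1). The stepsize can also be found by a nonmonotone line search on a new merit function (Theorem 4.2). Conversely, a weight outside $\Theta_\alpha(\mathcal K)$ is not universal once the rank of $\mathbb V$ exceeds a bound depending only on $\alpha$ and $\theta$. The counterexamples are periodic orbits for affine mappings (Theorem 5.1).

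So on orthants the problem-dependent threshold can be replaced by $\alpha/(1+\alpha)$. On nonpolyhedral cones of large rank, the small weights $\theta<1/(1+\alpha)$ are lost. Moreover, the product in (3) has maximum $\kappa^2/4$. Hence the second set in (3) equals $[1/(1+\alpha),\alpha/(1+\alpha)]$ for $\alpha\le1+\sqrt2$, and consists of two intervals for larger $\alpha$. For $\alpha=15$ it is approximately

$$[0.0625,\ 0.063555]\ \cup\ [0.937495,\ 0.9375],$$

which contains none of the eleven weights mentioned above. There is no conflict with [13], where the threshold depends on $F$.

Two weights in (3) are classical. For $\theta=1/(1+\alpha)$ and $\theta=\alpha/(1+\alpha)$, iteration (2) is a relaxed projection method, and our merit function is Fukushima's regularized gap function [6]; see [15] for the corresponding flow. We also use Peng's representation [14] of $\psi_\alpha$ as a difference of two such functions. The sign condition in Proposition 3.1(a) is of a kind used for population games in [8] and called $\delta$-passivity in [5]. To our knowledge, the sets (3) and their exactness are new.

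Throughout, $\mathbb S^2$ is the algebra of real symmetric $2\times2$ matrices, and $\mathbb R^m$ carries the componentwise product. Functions of a time variable are measured in the supremum norm.

## 2 Preliminaries

We use the following facts from [4, Chapters III and IV]. The inner product $\langle x,y\rangle=\mathrm{tr}(x\circ y)$ is associative, and $\mathcal K=\{x^2:x\in\mathbb V\}$ is self-dual. Every element has a spectral decomposition $x=\sum_i\lambda_ic_i$, where the Jordan frame $\{c_i\}$ is an orthonormal family of idempotents whose sum is the unit element $e$. The number of elements in a frame is the rank of $\mathbb V$, and $x_+=\sum_i\max\{\lambda_i,0\}c_i$. By Moreau's theorem, $x=x_+-(-x)_+$ is the only way to write $x$ as a difference of two orthogonal elements of $\mathcal K$.

**Lemma 2.1** *Let $\mathbb V$ have rank $m$. If $\mathcal K$ is polyhedral, then $\mathbb V\cong\mathbb R^m$. Otherwise $\mathbb V$ has a subalgebra isometrically isomorphic to $\mathbb S^2\times\mathbb R^{m-2}$. For an element $x$ of a subalgebra, $x_+$ is the same whether computed there or in $\mathbb V$.*

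**Proof.** Fix a Jordan frame. If all its off-diagonal Peirce spaces vanish, then $\mathbb V\cong\mathbb R^m$. Otherwise we may suppose that the $(1,2)$ Peirce space contains an element $u$ with $\|u\|^2=2$. Then $u^2=c_1+c_2$ by [4, Proposition IV.1.4], so $u,c_1,\dots,c_m$ span the required subalgebra. In this case $\mathcal K$ has the cone of $\mathbb S^2$ as a section and is not polyhedral. The last assertion follows from Moreau's theorem. □

The next lemma is the standard error bound [3, Theorem 2.3.3], applied to $F/\alpha$. Its upper estimate follows from Lipschitz continuity.

**Lemma 2.2** *If $F\in\mathcal F(\mu,L)$, then (1) has a unique solution $\zeta^*$, and there is $C>0$ such that*

$$C^{-1}\|\zeta-\zeta^*\|\le\|\zeta-(\zeta-F(\zeta)/\alpha)_+\|\le C\|\zeta-\zeta^*\|\qquad\forall\zeta\in\mathbb V.$$

## 3 Properties of the function $g$

This section introduces a merit function adapted to $d_\theta$. Set

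$$\tau:=\frac{1-\theta}{\theta},\qquad p:=\frac{\tau-\alpha^{-1}}\kappa,\qquad q:=\frac{\alpha-\tau}\kappa.$$

Then $p+q=1$ and $p\alpha+q/\alpha=\tau$. The two conditions in (3) become

$$p\ge0\qquad\text{and}\qquad0\le pq\kappa^4\le4\tau^2,\tag{4}$$

respectively. The second condition forces $p,q\ge0$.

Let $\alpha_1=\alpha$ and $\alpha_2=1/\alpha$. For $i=1,2$, define the following functions of $(x,y)$:

$$z_i:=(x-\alpha_iy)_+,\qquad w_i:=(y-x/\alpha_i)_+,\qquad r_i:=x-z_i=\alpha_i(y-w_i).$$

Since $\langle w_i,z_i\rangle=0$, we have $A_i:=\langle w_i,x\rangle=\langle w_i,r_i\rangle$. The regularized gap functions are

$$f_i:=\frac{\alpha_i}2\big(\|y\|^2-\|w_i\|^2\big)=A_i+\frac{\|r_i\|^2}{2\alpha_i}.\tag{5}$$

They satisfy $\nabla_xf_i=w_i$, $\nabla_yf_i=r_i$ and $\psi_\alpha=f_1-f_2$. We define

$$g:=pf_1+qf_2,\qquad W:=\nabla_xg=pw_1+qw_2,\qquad R:=\nabla_yg=pr_1+qr_2.$$

The mappings $W$ and $R$ are Lipschitz and positively homogeneous. Writing $a:=\nabla_x\psi_\alpha=w_1-w_2$ and $b:=\nabla_y\psi_\alpha=r_1-r_2$, we find

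$$\kappa r_1=a+\alpha b,\qquad\kappa r_2=a+b/\alpha,\qquad\kappa R=a+\tau b.\tag{6}$$

Hence $d_\theta(\zeta)=-\theta\kappa R(\zeta,F(\zeta))$, and iteration (2) reads

$$\zeta^{k+1}=\zeta^k-h_kR(\zeta^k,F(\zeta^k)),\qquad h_k:=\theta\kappa t_k.\tag{7}$$

**Lemma 3.1** *The following statements hold for all $x,y\in\mathbb V$, with constants depending only on $\alpha$ and $\theta$.*

(a) *$\langle a,b\rangle\ge0$, and each of $\|r_1\|,\|r_2\|,\|R\|$ is at most a constant times each of the others.*

(b) *$g\le\langle W,R\rangle+C_1\|R\|^2$ for some $C_1>0$.*

(c) *If $p\ge0$, then $g\ge A_2+\frac\alpha2\|r_2\|^2$.*

(d) *We have*

$$\langle W,R\rangle=\tau\Big(\frac p\alpha A_1+q\alpha A_2\Big)+pq\Big(\frac1\alpha\|w_1-w_2\|^2-\kappa\langle w_2,w_1-w_2\rangle\Big).\tag{8}$$

**Proof.** (a) We have $\langle a,b\rangle=\langle w_1,z_2\rangle+\langle w_2,z_1\rangle\ge0$, as is known from [9]. For $s>0$, the number $\|a+sb\|^2$ therefore lies between $\|a\|^2+s^2\|b\|^2$ and twice that quantity. Now use (6).

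(b) By (5) and $p+q=1$,

$$g-\langle W,R\rangle=\frac p{2\alpha}\|r_1\|^2+\frac{q\alpha}2\|r_2\|^2+pq\langle a,b\rangle.$$

Each term is $O(\|R\|^2)$ by the proof of (a).

(c) This follows from $g=f_2+p\psi_\alpha$.

(d) Expand the inner product of $W$ with $R=\tau y-p\alpha w_1-qw_2/\alpha$, using $\langle w_i,y\rangle=\|w_i\|^2+A_i/\alpha_i$. The result is

$$\tau\Big(\frac p\alpha A_1+q\alpha A_2\Big)+pq\Big(\frac1\alpha\|w_1\|^2+\alpha\|w_2\|^2-\big(\alpha+\tfrac1\alpha\big)\langle w_1,w_2\rangle\Big),$$

which is (8). □

The last term of (8) is controlled by a trace inequality. Its proof uses the double spectral expansion familiar from Klein's inequality [2].

**Lemma 3.2** *If $u-v\in\mathcal K$, then*

$$\langle v_+,u_+-v_+\rangle\le\sqrt{\langle u-v,u_+\rangle\,\langle u-v,v_+\rangle}.$$

**Proof.** Write $\hat u:=\sqrt{u_+}=\sum_is_ic_i$ and $\hat v:=\sqrt{v_+}=\sum_jt_jc'_j$ in Jordan frames of $u$ and $v$. The symmetric bilinear form $(\xi,\eta)\mapsto\langle u-v,\xi\circ\eta\rangle$ is positive semidefinite. By the Cauchy–Schwarz inequality and associativity, the right-hand side of the claimed inequality is at least

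$$\langle u-v,\hat u\circ\hat v\rangle=\langle\hat u^3,\hat v\rangle-\langle\hat u,\hat v^3\rangle.$$

Subtracting $\langle v_+,u_+-v_+\rangle=\langle\hat u^2,\hat v^2\rangle-\langle e,\hat v^4\rangle$ leaves

$$\sum_{i,j}\langle c_i,c_j'\rangle\,t_j(s_i+t_j)(s_i-t_j)^2\ge0.\qquad\square$$

**Proposition 3.1** *Let $\theta\in\Theta_\alpha(\mathcal K)$ and $h_{\max}:=\min\{1,\alpha/\tau\}$. Then,*

(a) *$\langle W(x,y),R(x,y)\rangle\ge0$ for all $x\in\mathcal K$ and $y\in\mathbb V$;*

(b) *$\mathrm{dist}(x-hR(x,y),\mathcal K)\le(1-h)\,\mathrm{dist}(x,\mathcal K)$ for all $x,y\in\mathbb V$ and $0\le h\le h_{\max}$.*

**Proof.** (a) Suppose that the second condition in (4) holds. Since $x\in\mathcal K$, we have $A_1,A_2\ge0$. Lemma 3.2 with $u=y-x/\alpha$ and $v=y-\alpha x$ gives $\langle w_2,w_1-w_2\rangle\le\kappa\sqrt{A_1A_2}$. From (8) and the arithmetic-geometric mean inequality,

$$\langle W,R\rangle\ge\big(2\tau\sqrt{pq}-pq\kappa^2\big)\sqrt{A_1A_2}\ge0.$$

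If $\mathcal K$ is polyhedral, it suffices to treat $\mathbb V=\mathbb R$ with $p\ge0$. Then $ab\ge0$, so $R$ and $r_1$ have the same sign by (6). For $x\ge0$ we have $w_1\ge w_2\ge0$, and hence $W=w_2+p(w_1-w_2)\ge0$. If $W>0$, then $w_1>0$, so $r_1=x\ge0$ and $R\ge0$.

(b) If $p,q\ge0$, then $x-hR=(1-h)x+h(pz_1+qz_2)$, and the claim follows from convexity of the distance function. In the remaining case $\mathcal K$ is polyhedral and $\tau>\alpha$, and we may again take $\mathbb V=\mathbb R$. By (6), $R=\vartheta r_1$ for some $\vartheta\in[1,\tau/\alpha]$. Since $r_1\le x$, we obtain $x-hR\ge(1-h\vartheta)x$ with $0\le1-h\vartheta\le1-h$. □

**Proposition 3.2** *Suppose that $p<0$ and $\mathbb V=\mathbb R$, or that $pq\kappa^4>4\tau^2$ and $\mathbb V=\mathbb S^2$. Then $\langle W(x,y),R(x,y)\rangle<0$ for some $x\in\mathrm{int}\,\mathcal K$ and $y\in\mathbb V$.*

**Proof.** In the first case take $x=y=1$. Then $w_2=0$ and $a=b=1-1/\alpha$, so $W=pa<0<R$.

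In the second case $p,q>0$. From $pq\alpha^4>4\tau^2>4p^2\alpha^2$ we get $m:=\alpha\sqrt{q/p}>2$. For small $\varepsilon>0$, set

$$u=\mathrm{diag}(\varepsilon,-1),\qquad\xi=(\varepsilon,\sqrt{m-1})^T,\qquad x=\xi\xi^T/\kappa,\qquad y=u+x/\alpha.$$

Then $w_1=\mathrm{diag}(\varepsilon,0)$ and $w_2=(u-\xi\xi^T)_+=\lambda\omega\omega^T$, where the positive eigenvalue and its unit eigenvector satisfy

$$\lambda=\varepsilon-\varepsilon^2/m+O(\varepsilon^3),\qquad\omega=\big(1,-\varepsilon\sqrt{m-1}/m\big)^T+O(\varepsilon^2).$$

Consequently $\|w_1-w_2\|^2=O(\varepsilon^4)$ and, up to errors $O(\varepsilon^4)$,

$$\kappa A_1=\varepsilon^3,\qquad\kappa A_2=\varepsilon^3/m^2,\qquad\langle w_2,w_1-w_2\rangle=\varepsilon^3/m.$$

Substitution into (8) gives

$$\kappa\langle W,R\rangle=\frac{\varepsilon^3}m\big(2\tau\sqrt{pq}-pq\kappa^2\big)+O(\varepsilon^4)<0.$$

The strict inequality persists when $x$ is moved slightly into $\mathrm{int}\,\mathcal K$. □

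## 4 Convergence of the derivative-free algorithm

In this section $\theta\in\Theta_\alpha(\mathcal K)$ and $F\in\mathcal F(\mu,L)$. We evaluate $W$ and $R$ at $(\zeta,F(\zeta))$, and put

$$G(\zeta):=g(\zeta,F(\zeta)),\qquad\Lambda:=\tau L^2+\max\{-q,0\}\,(L^2+\alpha^2)/\alpha.$$

**Lemma 4.1** *For all $\zeta\in\mathbb V$ and $h>0$,*

$$G(\zeta-hR)\le G(\zeta)-h\langle W,R\rangle-h\big(\mu-\tfrac12\Lambda h\big)\|R\|^2.\tag{9}$$

**Proof.** Let $\Delta x=-hR$ and $\Delta y=F(\zeta-hR)-F(\zeta)$. By (5),

$$g=\frac\tau2\|y\|^2-\frac{p\alpha}2\|w_1\|^2-\frac q{2\alpha}\|w_2\|^2.$$

The function $\frac12\|(\cdot)_+\|^2$ is convex with 1-Lipschitz gradient, and $p\ge0$. Therefore

$$G(\zeta-hR)-G(\zeta)\le\langle W,\Delta x\rangle+\langle R,\Delta y\rangle+\frac\tau2\|\Delta y\|^2+\frac{\max\{-q,0\}}{2\alpha}\|\Delta y-\alpha\Delta x\|^2.$$

Now use $\langle R,\Delta y\rangle\le-\mu h\|R\|^2$, $\|\Delta y\|\le Lh\|R\|$ and $\langle\Delta x,\Delta y\rangle\ge0$. □

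**Theorem 4.1** *Let $\theta\in\Theta_\alpha(\mathcal K)$ and $F\in\mathcal F(\mu,L)$. Let $0<\bar h\le h_{\max}$ with $\bar h<2\mu/\Lambda$. For every $\zeta^0\in\mathbb V$ there are $c,C>0$ such that, for any stepsizes $h_k\in(0,\bar h]$, iteration (7) satisfies*

$$\|\zeta^k-\zeta^*\|^2\le C\exp\Big(-c\sum_{j<k}h_j\Big).$$

*In particular, $\theta$ is universal for $\mathcal K$. Moreover, every solution of $\dot\zeta=d_\theta(\zeta)$ converges exponentially to $\zeta^*$.*

**Proof.** Put $\mu':=\mu-\Lambda\bar h/2>0$, $\nu:=\mathrm{dist}(\zeta,\mathcal K)$ and $P(\zeta):=\nu+\nu^2$. By Lemmas 2.2 and 3.1(a), $\|\zeta\|+\|F(\zeta)\|=O(1+\|R\|)$. Apply Proposition 3.1(a) at $(\zeta_+,F(\zeta))$ and use the Lipschitz continuity of $W$ and $R$. For some $C'>0$ this gives

$$\langle W,R\rangle\ge-C'\nu(1+\|R\|).$$

Similarly, $A_2\ge-\nu\|w_2\|\ge-C'\nu(1+\|R\|)$. By Young's inequality and Lemma 3.1(c), there are $c_2,C_2>0$ such that, for all $\zeta$,

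$$\langle W,R\rangle\ge-\tfrac12\mu'\|R\|^2-C_2P,\qquad G\ge c_2\|\zeta-\zeta^*\|^2-C_2P.\tag{10}$$

Choose $c\in(0,1/2]$ with $cC_1\le\mu'/2$. Combining Lemma 3.1(b) and the first inequality in (10) with weights $c$ and $1-c$, we get

$$\langle W,R\rangle+\mu'\|R\|^2\ge cG-C_2P.$$

For $0<h\le\bar h$, inequality (9) and Proposition 3.1(b) now yield

$$G(\zeta-hR)\le(1-ch)G(\zeta)+hC_2P(\zeta),\qquad P(\zeta-hR)\le(1-h)P(\zeta).$$

Thus $E:=G+2C_2P$ satisfies $E(\zeta^{k+1})\le(1-ch_k)E(\zeta^k)$. Since $E\ge c_2\|\zeta-\zeta^*\|^2$ by (10), the estimate follows. Its constants do not depend on the stepsizes, so it passes to the differential equation by convergence of Euler's method. □

When $q\ge0$ and $\dim\mathbb V\ge2$, the bound $2\mu/\Lambda=2\mu/(\tau L^2)$ cannot be raised. Take $F(\zeta)=(\mu I+\sqrt{L^2-\mu^2}\,J)(\zeta-e)$, where $J$ rotates a plane by a right angle and vanishes on its orthogonal complement. Near $e$ we have $R=\tau F$. With $h=2\mu/(\tau L^2)$, the iteration preserves $\|\zeta-e\|$ whenever $\zeta-e$ is small and lies in that plane.

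Knowledge of $\mu$ and $L$ can be avoided by applying a nonmonotone rule like that of [13] to $G$.

**Algorithm 4.1**

(Step 0) Choose $\theta\in\Theta_\alpha(\mathcal K)$, $\zeta^0\in\mathcal K$, $\gamma,\delta\in(0,1)$ and an integer $M\ge1$. Set $k:=0$.

(Step 1) Compute $R^k:=R(\zeta^k,F(\zeta^k))$. Stop if $R^k=0$.

(Step 2) Put $\bar G_k:=\max\{G(\zeta^{k-j}):0\le j\le\min\{k,M-1\}\}$. Let $h_k$ be the largest $h\in\{h_{\max}\gamma^l:l=0,1,\dots\}$ with

$$G(\zeta^k-hR^k)\le\bar G_k-\delta h^2\|R^k\|^2.\tag{11}$$

(Step 3) Set $\zeta^{k+1}:=\zeta^k-h_kR^k$, increase $k$ by one, and return to Step 1.

**Theorem 4.2** *If $F$ is strongly monotone and Lipschitz continuous, then Algorithm 4.1 is well defined. It either stops at $\zeta^*$ or converges to $\zeta^*$ R-linearly.*

**Proof.** The iterates stay in $\mathcal K$ by Proposition 3.1(b). On $\mathcal K$ we have $\langle W,R\rangle\ge0$ and, by (10), $G\ge c_2\|\zeta-\zeta^*\|^2$. By (9), the test (11) holds whenever $h\le2\mu/(\Lambda+2\delta)$. Hence

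$$h_k\ge\underline h:=\min\{h_{\max},\,2\gamma\mu/(\Lambda+2\delta)\}.$$

Let $C_3:=C_1+\Lambda/2$. From (9) with Lemma 3.1(b), and from (11), we obtain

$$G(\zeta^{k+1})\le(1-\underline h)\bar G_k+C_3\|R^k\|^2,\qquad G(\zeta^{k+1})\le\bar G_k-\delta\underline h^2\|R^k\|^2.$$

Eliminating $\|R^k\|^2$ gives $G(\zeta^{k+1})\le\omega\bar G_k$, where $\omega:=1-\delta\underline h^3/(C_3+\delta\underline h^2)\in(0,1)$. By induction, $G(\zeta^k)\le\omega^{k/M}G(\zeta^0)$. Finally, $R^k=0$ only at $\zeta^*$, by Lemmas 2.2 and 3.1(a). □

## 5 Periodic orbits for the remaining weights

We now prove the converse by constructing cycles, a way of excluding convergence also used in [7] for the heavy-ball method. The plan is as follows. We first treat $y$ as a periodic input to the equation $x'=-\varepsilon R(x,y)$. We then find an input each of whose harmonics has positive mean inner product with the response $x$. Finally, we generate that input with damped linear oscillators placed in extra coordinates.

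Define the open convex cone

$$\mathcal N:=\{(x,y):\ x-\alpha y\in\mathrm{int}\,\mathcal K,\ \ x-y/\alpha\in\mathrm{int}\,\mathcal K\}.$$

On $\mathcal N$ we have $W=0$ and $R=\tau y$. The number $\ell:=\alpha(|p|+|q|)$ is a Lipschitz constant of $R$ in each argument. Put $\nu_0:=\tau/(\tau+\ell)$.

We treat discrete and continuous time together. For an integer $N\ge3$, let

$$\sigma=2\pi/N,\qquad\mathbb T_N=\sigma\mathbb Z/2\pi\mathbb Z,\qquad Du(s)=\big(u(s+\sigma)-u(s)\big)/\sigma.$$

For $N=\infty$, let $\sigma=0$, $\mathbb T_\infty=\mathbb R/2\pi\mathbb Z$ and $Du=u'$. All functions on $\mathbb T_\infty$ are continuous unless stated otherwise. Write $\mathsf M_N$ for the mean over $\mathbb T_N$, and $\mathsf M=\mathsf M_\infty$. If $\mathsf M_Nu=0$, there is a unique function $\mathsf Ju$ on $\mathbb T_N$ with $D\mathsf Ju=u$ and $\mathsf Ju(0)=0$, and $\|\mathsf Ju\|\le2\pi\|u\|$. For a trigonometric polynomial $Y$, we denote by $Y_k$ its component of frequency $k$.

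**Definition 5.1** *A point $x_0\in\mathbb V$ and a function $Y:\mathbb T_\infty\to\mathbb V$ form a balanced pair if*

(i) *$\mathsf MR(x_0,Y)=0$;*

(ii) *$(x_0,Y(s))\in\mathcal N$ for all $s$ in a finite union $S$ of closed arcs of total length greater than $2\pi(1-\nu_0)$.*

**Lemma 5.1** *Let $(x_0,Y)$ be balanced. There are $\varepsilon_0>0$ and $N_0$ with the following property. For $N_0\le N\le\infty$, $0\le\varepsilon\le\varepsilon_0$ and $Z:\mathbb T_N\to\mathbb V$ with $\|Z\|\le\varepsilon_0$, there are $x:\mathbb T_N\to\mathbb V$ and $\eta\in\mathbb V$ such that*

$$Dx=-\varepsilon R(x,Y+\eta+Z),\qquad\mathsf M_NR(x,Y+\eta+Z)=0.\tag{12}$$

*The pair $(x,\eta)$ is bounded and Lipschitz in $(\varepsilon,Z)$, uniformly in $N$. It equals $(x_0,0)$ when $N=\infty$ and $(\varepsilon,Z)=(0,0)$. For fixed $\varepsilon$ and $Z=0$, its distance on $\mathbb T_N$ from the solution for $N=\infty$ tends to zero as $N\to\infty$.*

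**Proof.** Write $\hat R=R(x,Y+\eta+Z)$ and consider

$$\mathcal T(x,\eta):=\Big(x_0-\varepsilon\mathsf J(\hat R-\mathsf M_N\hat R),\ \ \mathsf M_N(\eta-\hat R/\tau)\Big)$$

on a closed ball about $(x_0,0)$ in the norm $\|x\|+\|\eta\|$. Its fixed points solve (12).

If the radius and $\varepsilon_0$ are small, then $\eta-\hat R/\tau=-Y-Z$ on $S$, independently of $(x,\eta)$. Off $S$, this expression is Lipschitz in $(x,\eta)$ with constant $1+\ell/\tau=1/\nu_0$. So $\mathcal T$ has Lipschitz constant at most $4\pi\ell\varepsilon+\nu_N/\nu_0$, where $\nu_N$ is the proportion of $\mathbb T_N$ outside $S$. Since $\nu_N\to\nu_\infty<\nu_0$, this constant is uniformly less than one for small $\varepsilon_0$ and large $N_0$.

The centre of the ball is moved by $O(\varepsilon+\|Z\|+\|\mathsf M_NR(x_0,Y)\|)$. After decreasing $\varepsilon_0$ and increasing $N_0$, the mapping $\mathcal T$ is therefore a contraction of the ball into itself. It is uniformly Lipschitz in $(\varepsilon,Z)$, and hence so is its fixed point. For the last assertion, restrict the solution for $N=\infty$ to $\mathbb T_N$. By convergence of Riemann sums, $\mathcal T$ moves this restriction by $o(1)$. □

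From now on, suppose that the second condition in (4) fails. Then $p\ne0$, and exactly one of the following holds:

$$p<0,\qquad pq\kappa^4>4\tau^2,\qquad q<0.$$

Let $\mathbb V_0:=\mathbb R$ in the first case, and $\mathbb V_0:=\mathbb S^2$ in the other two.

**Lemma 5.2** *There is a balanced pair $(x_0,Y)$ in $\mathbb V_0$ such that $Y$ is an even trigonometric polynomial and $\mathsf M\langle W(x_0,Y),R(x_0,Y)\rangle<0$.*

**Proof.** We first find $x_0$, finitely many points $y^j$ and positive weights $\lambda_j$ summing to one, such that $(x_0,y^0)\in\mathcal N$, $\lambda_0>1-\nu_0$, and

$$\sum_j\lambda_jR(x_0,y^j)=0,\qquad\sum_j\lambda_j\langle W(x_0,y^j),R(x_0,y^j)\rangle<0.\tag{13}$$

In the first two cases, take $(x_0,y^1)$ from Proposition 3.2, let $\lambda_1$ be small, and put $y^0=-\lambda_1R(x_0,y^1)/(\lambda_0\tau)$. Then $(x_0,y^0)\in\mathcal N$ because $x_0\in\mathrm{int}\,\mathcal K$, and (13) holds.

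If $q<0$, we choose $x_0$ outside the cone. Let $c_1=\mathrm{diag}(1,0)$ and $c_2=\mathrm{diag}(0,1)$, and let $\bar c$ be the matrix with all entries $1/2$. For $\iota,T\ge0$ put

$$x_0=c_1-\iota c_2,\qquad y^1=c_1/\alpha+\bar c,\qquad y^2=\alpha c_1+Tc_2.$$

At $(x_0,y^2)$ we have $z_1=z_2=0$. So $R=x_0$ there, and $\langle W,R\rangle$ equals $-\iota T$ plus a term independent of $T$.

At $(c_1,y^1)$ we have $z_1=0$ and $z_2=((1-\alpha^{-2})c_1-\bar c/\alpha)_+$. The matrix being projected has negative determinant and a nonzero off-diagonal entry. Thus $z_2$ has rank one and is not a multiple of $c_1$. It follows that $R(c_1,y^1)=c_1+|q|z_2$ is positive definite.

Take $\lambda_1=\lambda_2\in(0,\nu_0/2)$ and

$$y^0=-\lambda_1\big(R(x_0,y^1)+x_0\big)/(\lambda_0\tau).$$

For $\iota=0$ the matrix $y^0$ is negative definite, so $(x_0,y^0)\in\mathcal N$. Fix a small $\iota>0$ for which this inclusion still holds. Then (13) holds for all large $T$.

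In every case, form an even step function taking the value $y^j$ on a proportion $\lambda_j$ of the circle. Replace its jumps symmetrically by linear ramps of small total length $\delta$. This changes both means in (13) by $O(\delta)$. Since $R=\tau y$ near $(x_0,y^0)$, we can restore the first mean to zero by an even continuous correction of size $O(\delta)$, supported in a fixed set of arcs on which the function equals $y^0$. We obtain an even balanced pair $(x_0,Y)$ satisfying the strict inequality.

Finally, let $\tilde Y$ be an even trigonometric polynomial close to $Y$. Apply Lemma 5.1 with $N=\infty$, $\varepsilon=0$ and $Z=\tilde Y-Y$. Then $(x_0,\tilde Y+\eta)$ has all the required properties. □

For a balanced pair whose input is a trigonometric polynomial, define

$$\chi_k(x_0,Y):=-\mathsf M\langle R(x_0,Y),Y_k'\rangle.$$

The next lemma will let us redistribute a positive total among the harmonics, using one scalar coordinate.

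**Lemma 5.3** *Let $\beta\in\mathbb R^n$ satisfy $\sum_k\beta_k=0$. There are balanced pairs in $\mathbb R$, with trigonometric polynomial inputs of degree at most $n$, for which $(\chi_1,\dots,\chi_n)$ is arbitrarily close to $\beta$.*

**Proof.** The function $\sum_k\beta_kk^{-1}\sin ks$ and its derivative vanish at $0$. Hence, for large $A$,

$$Q(s):=-A(1-\cos s)+\mathrm{sgn}(p)\sum_k\beta_kk^{-1}\sin ks$$

is negative on $\mathbb T_\infty$ except at $s=0$, where it vanishes. Also $Q_k'(0)=\mathrm{sgn}(p)\beta_k$. For small $\delta>0$, put

$$m_\delta=\mathsf M(Q+\delta)_+,\qquad\lambda=\frac{\tau/\alpha}{\tau(A-\delta)+p\alpha m_\delta},\qquad Y=\frac1\alpha+\lambda(Q+\delta).$$

Here $0<m_\delta\le\delta$, and $\lambda\to1/(\alpha A)$ as $\delta\to0$. So $Y<\alpha$ for small $\delta$, and

$$R(1,Y)=\tau Y-p\alpha\lambda(Q+\delta)_+.$$

This function has mean zero by the choice of $\lambda$. Moreover, $(1,Y(s))\in\mathcal N$ outside an arc that shrinks to $\{0\}$. Thus $(1,Y)$ is balanced. Since $\mathsf M(YY_k')=0$,

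$$\chi_k(1,Y)=p\alpha\lambda^2\,\mathsf M\big[(Q+\delta)_+Q_k'\big]=|p|\alpha\lambda^2m_\delta\,\big(\beta_k+o(1)\big).$$

Multiplying the pair by $(|p|\alpha\lambda^2m_\delta)^{-1/2}$ proves the lemma. □

**Lemma 5.4** *In $\mathbb V_1:=\mathbb V_0\times\mathbb R$ there is a trigonometric polynomial $Y=Y_0+\dots+Y_n$ with $n\ge1$, and there are $N_0$ and $0<\varsigma\le\varepsilon_*/2$, with the following property. For $N_0\le N\le\infty$, $|\varepsilon-\varepsilon_*|\le\varsigma$ and $\|Z\|\le\varsigma$, system (12) has a solution $(x,\eta)$ that is uniformly bounded, is uniformly Lipschitz in $Z$, and satisfies*

$$\mathsf M_N\langle x,Y_k\rangle\ge\varsigma\qquad(k=1,\dots,n).\tag{14}$$

**Proof.** Consider any balanced pair $(x_0,Y)$ with $Y$ a trigonometric polynomial. Let $(x,\eta)$ be its solution from Lemma 5.1 for $N=\infty$ and $Z=0$. This solution is within $O(\varepsilon)$ of $(x_0,0)$, so integration by parts gives

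$$\Gamma_k(\varepsilon):=k^2\mathsf M\langle x,Y_k\rangle=\mathsf M\langle x',Y_k'\rangle=\varepsilon\chi_k+O(\varepsilon^2).\tag{15}$$

The derivative of the periodic function $g(x,Y+\eta)$ has mean zero. Therefore, with $W$ and $R$ evaluated at $(x,Y+\eta)$,

$$\sum_k\Gamma_k(\varepsilon)=-\varepsilon\,\mathsf M\langle R,Y'\rangle=\varepsilon\,\mathsf M\langle W,x'\rangle=-\varepsilon^2\,\mathsf M\langle W,R\rangle.\tag{16}$$

Now take the pair from Lemma 5.2. Call its input $\hat Y$, and let $n\ge1$ bound its degree. Since $\hat Y$ is even, all its $\chi_k$ vanish. By (15), there is a sequence $\varepsilon\downarrow0$ along which each $\Gamma_k(\varepsilon)/\varepsilon^2$ has a limit $\Gamma_k^*$. By (16), the average $\bar\Gamma:=\frac1n\sum_k\Gamma_k^*$ is positive.

Lemma 5.3 supplies a scalar balanced pair, with input $\tilde Y$, such that $|\tilde\chi_k-(\bar\Gamma-\Gamma_k^*)|\le\bar\Gamma/2$ for all $k$. Along the same sequence,

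$$\Gamma_k(\varepsilon)+\varepsilon\tilde\Gamma_k(\varepsilon)=\varepsilon^2\big(\Gamma_k^*+\tilde\chi_k+o(1)\big).$$

Fix a member $\varepsilon_*$ of the sequence for which these $n$ numbers are positive and which is smaller than both values of $\varepsilon_0$. Set $Y=(\hat Y,\sqrt{\varepsilon_*}\,\tilde Y)$.

The mapping $R$ acts blockwise and is positively homogeneous. So Lemma 5.1, with the second block rescaled by $\sqrt{\varepsilon_*}$, provides solutions of (12) in $\mathbb V_1$. At $(N,\varepsilon,Z)=(\infty,\varepsilon_*,0)$ they satisfy

$$k^2\mathsf M\langle x,Y_k\rangle=\Gamma_k(\varepsilon_*)+\varepsilon_*\tilde\Gamma_k(\varepsilon_*)>0.$$

The continuity assertions of Lemma 5.1 give (14) for small $\varsigma$ and large $N_0$. □

**Theorem 5.1** *For every $\alpha>1$ and $\theta\in(0,1)$ there are an integer $m_0$ and positive numbers $\mu,L,t_0$ with the following property. Let $\mathbb V$ have rank at least $m_0$, and suppose that $\theta\notin\Theta_\alpha(\mathcal K)$. Then,*

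(a) *for every $t\in(0,t_0]$ there is an affine $F\in\mathcal F(\mu,L)$ for which (2) with $t_k\equiv t$ has a nonconstant periodic orbit;*

(b) *there is an affine $F\in\mathcal F(\mu,L)$ for which $\dot\zeta=d_\theta(\zeta)$ has a nonconstant periodic solution.*

*Consequently, in rank at least $m_0$, the weight $\theta$ is universal for $\mathcal K$ if and only if $\theta\in\Theta_\alpha(\mathcal K)$.*

**Proof.** If the second condition in (4) holds, then $\theta\in\Theta_\alpha(\mathcal K)$ for every $\mathcal K$, and only Theorem 4.1 is needed. Otherwise take the data of Lemma 5.4, which depend only on $\alpha$ and $\theta$. All estimates below are uniform in the allowed $N$ and $\varepsilon$.

Identify $\mathbb C^n$ with the Euclidean space $\mathbb R^{2n}$. Let $E_k(s)=\exp(iks)$. Then $DE_k=\omega_kE_k$ with $\mathrm{Re}\,\omega_k\le0$ and $|\omega_k|\le n$ for $1\le k\le n$. Write $Y_k=B_kE_k$ with real-linear maps $B_k:\mathbb C\to\mathbb V_1$, and put $Bu=\sum_kB_ku_k$.

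We first construct the oscillators. Let $\varphi:\mathbb T_N\to\mathbb C^n$ and $Z:\mathbb T_N\to\mathbb V_1$ satisfy $\|\varphi\|\le1/2$ and $\|Z\|\le\varsigma$. Let $(x,\eta)$ be the solution corresponding to $Z$. For $\delta>0$ define

$$v_k=\overline{E_k}\,B_k^Tx,\qquad\lambda_k=\frac{\mathsf M_Nv_k}{\mathsf M_N(1+\varphi_k)},$$

$$\hat\varphi_k=\delta\exp(-ik\sigma)\,\mathsf J\big(v_k-\lambda_k(1+\varphi_k)\big),\qquad\hat Z=\sum_kB_k(E_k\hat\varphi_k)+\delta x.$$

The mapping $(\varphi,Z)\mapsto(\hat\varphi,\hat Z)$ is $\delta$ times a bounded Lipschitz mapping that does not depend on $\delta$. For small $\delta$ it therefore has a fixed point, and there $\|\varphi\|=O(\delta)$. By (14),

$$\mathrm{Re}\,\mathsf M_Nv_k=\mathsf M_N\langle x,Y_k\rangle\ge\varsigma.$$

So we can fix $\delta$, independently of $N$ and $\varepsilon$, such that $\mathrm{Re}\,\lambda_k\ge\varsigma/2$ at the fixed point.

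Put $u_k=E_k(1+\varphi_k)$. The product rule reads $Du_k=\omega_ku_k+\exp(ik\sigma)E_kD\varphi_k$. Hence the fixed point satisfies

$$Dx=-\varepsilon R(x,\ Y_0+\eta+\delta x+Bu),\qquad Du_k=(\omega_k-\delta\lambda_k)u_k+\delta B_k^Tx.\tag{17}$$

Next we recognize (17) as an orbit for an affine mapping. Let

$$\gamma=\sqrt{\frac{\delta}{\varepsilon\tau}},\qquad H=\mathrm{diag}\Big(\frac{\delta\lambda_k-\omega_k}{\varepsilon\tau}\Big).$$

For $\xi_0\in\mathbb R^{2n}$, define $F=(F_1,F_2)$ on $\mathbb U:=\mathbb V_1\times\mathbb R^{2n}$ by

$$F_1(x,\xi)=Y_0+\eta+\delta x+\gamma B(\xi-\xi_0),\qquad F_2(x,\xi)=-\gamma B^Tx+H(\xi-\xi_0).$$

The coupling terms are skew-symmetric. Thus $F$ is strongly monotone with modulus at least $\min\{\delta,\delta\varsigma/(2\varepsilon\tau)\}$. Its linear part is uniformly bounded, so $F\in\mathcal F(\mu,L)$ with $\mu$ and $L$ independent of $N$ and $\varepsilon$.

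Set $\xi=\xi_0+u/\gamma$. The second equation in (17) becomes $D\xi=-\varepsilon\tau F_2(x,\xi)$. The values of $F_2$ along this curve do not depend on $\xi_0$. If all entries of $\xi_0$ are large, then $(\xi,F_2)$ stays in the set $\mathcal N$ of the orthant $\mathbb R^{2n}_+$, where $R(\xi,F_2)=\tau F_2$. Therefore $\zeta=(x,\xi)$ satisfies

$$D\zeta=-\varepsilon R(\zeta,F(\zeta))\qquad\text{on }\mathbb T_N.$$

It is nonconstant because $|u_1-E_1|\le1/2$.

For $N=\infty$, a rescaling of time gives (b) on $\mathbb U$. For finite $N$, we have a periodic orbit of (7) with $h=2\pi\varepsilon/N$. Every sufficiently small $h>0$ has this form with $N\ge N_0$ and $|\varepsilon-\varepsilon_*|\le\varsigma$. This gives (a) on $\mathbb U$.

Finally, let $m_0=2n+3$, and let $\mathbb V$ be as in the theorem. If $\mathcal K$ is polyhedral, then $p<0$ and $\mathbb V_0=\mathbb R$. In all cases, then, Lemma 2.1 embeds $\mathbb U$ in $\mathbb V$ as a subalgebra. Extend $F$ by $F(v+v')=F(v)+\mu v'$ for $v\in\mathbb U$ and $v'\perp\mathbb U$. The extension is affine, belongs to $\mathcal F(\mu,L)$, and has the same periodic orbit. The last assertion of the theorem follows from (a) and Theorem 4.1. □

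**Remark 5.1** The Jordan structure really enlarges the set of universal weights. Consider complementarity problems over an arbitrary closed convex cone $\mathcal K$, with $F(\zeta)$ required to lie in the dual cone $\mathcal K^*$. Define $w_i$ by projection onto $\mathcal K^*$, and keep the other definitions of Section 3. The weights that are universal for all such cones are exactly those with

$$\tau=1/\alpha\qquad\text{or}\qquad\max\{\kappa,1/\alpha\}\le\tau\le\alpha.$$

Indeed, Moreau's theorem gives $\langle w_2,w_1-w_2\rangle\le\langle w_1,w_1-w_2\rangle\le\kappa A_1$. For $p,q\ge0$ and $x\in\mathcal K$, identity (8) then yields $\langle W,R\rangle\ge\alpha p(\tau-\kappa)A_1$. So Section 4 applies to the listed weights.

Conversely, Theorem 5.1 excludes $p<0$ and $q<0$. If $p>0$ and $\tau<\kappa$, let $\mathcal K^*\subset\mathbb R^2$ be generated by $(1,0)$ and $(\cos\phi,\sin\phi)$ with $\phi>0$ small. At $x=(0,1/\kappa)$ and $y=(1,0)+\alpha x$, identity (8) gives

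$$\kappa\langle W,R\rangle=\alpha p(\tau-\kappa)\phi+O(\phi^2)<0.$$

With this example in place of Proposition 3.2, the construction above produces cycles on $\mathcal K\times\mathbb R_+^{2n+1}$. Thus, for general cones, the set of weights becomes disconnected as soon as $\alpha>\sqrt2$.

## 6 Conclusion

We have found explicit sets of weights for which the implicit Lagrangian direction, with small steps, solves every strongly monotone Lipschitz SCCP at an R-linear rate. Each remaining weight in $(0,1)$ fails on linear problems of sufficiently large rank. The sets depend on the cone only through whether it is polyhedral. Curvature has two separate effects: it lets the iterates leave the cone when $\theta<1/(1+\alpha)$, and it removes a middle interval of weights when $\alpha>1+\sqrt2$.

The construction gives no explicit bound on $m_0$, and it does not show that the cycles attract nearby points. It also leaves open the exact set of universal weights for a fixed cone of small rank, such as a single second-order cone, and for mappings with symmetric Jacobians. In both cases that set contains $\Theta_\alpha(\mathcal K)$.
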